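\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}

\title{A Short Proof that Stable Matchings Exist\\ under Anchor Workers and Transitive Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite many-to-one markets in which firms hire teams, workers care about their teammates, and the two sides may disagree about which teams are good. Iwase, Rastegari, Stein, and Gerding proved that such a market has a stable matching if every firm has an \emph{anchor worker}, common to all of its feasible teams, and the workers' preferences follow one overall ranking (\emph{Transitive Alignment}). Their proof analyzes a proposal algorithm, CDAR, through a sorted multi-digit potential function. We prove the full theorem in one paragraph, with no lemma, no proposals, and no potential. The proof is the greedy argument of Farrell and Scotchmer for one-sided coalition formation, run on the workers alone. It works because the anchors force disjoint teams to belong to distinct firms. Under the same two conditions, we also prove without a potential that CDAR terminates with a stable matching.
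\end{abstract}

\section{Introduction}
\label{sec:intro}

A project needs a whole team, and a vehicle needs every segment of its route. Assignment problems of this kind are modeled as many-to-one markets between \emph{firms} and \emph{workers}. When firms regard workers as substitutes and workers do not care about their colleagues, Deferred Acceptance finds a stable matching \citep{gale1962,kelso1982}. With complementarities or preferences over colleagues, there may be none \citep{dutta1997}.

One way to recover stability is to align preferences. \citet{pycia2012} studies markets in which any two agents agree on how to order the coalitions that contain them both. \citet{iwase2026} allow firms to disagree with workers arbitrarily. Their main theorem guarantees a stable matching when each firm has an anchor worker and the workers satisfy Transitive Alignment (TA). Its proof, the only earlier one we know, has three stages. It defines the algorithm CDAR, which tracks rejections and allows reproposals. It shows that a potential, formed by sorting one digit per firm, grows at every acceptance. Finally, it derives stability from the history of the rejection sets. A common order on one side also appears in \citet{siialov2026}, who use a leximin argument for a different, pairwise notion of stability.

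For one-sided hedonic games, a much shorter argument is classical. If all agents share a ranking of coalitions, then repeatedly forming the best coalition of the remaining agents gives a core partition. This is due to \citet{farrell1988}; see also \citet[Observation~2.5]{woeginger2012} and, for lists of admissible coalitions, \citet[Theorem~5]{caskurlu2022}. In graph terms, it is the construction of the kernel of an acyclic digraph \citep{vonneumann1944}. \citet{iwase2026} set the greedy method aside, on the grounds that it does not carry over to two-sided markets and that it needs a ranking common to all agents and explicit handling of coalitions.

In this paper, we observe that under their two conditions it does carry over. Firms enter the problem in two ways: a deviation needs the firm's consent, and a firm can hire only one team. The first can only help stability. The second is already enforced by the anchor, who can join only one team. The firms may therefore be ignored. The greedy argument is not ours, and we do not claim to shorten it in the one-sided case. Our point is that it proves the two-sided theorem at the cost of one more sentence, and so replaces all three stages above.

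\paragraph{Contributions.} Each of the following assumes the anchor condition and TA, and allows ties and shared anchors.
\begin{itemize}
\item We prove the existence theorem of \citet{iwase2026} in one paragraph from the definitions (Theorem~\ref{thm:existence}). The proof gives a single matching that is stable for all firm utilities.
\item We reprove their guarantees for CDAR (Theorems~\ref{thm:converge} and~\ref{thm:stable}). The potential is replaced by the fact that a proposal is repeated only after a strictly higher-ranked one has been made.
\item We show that a greedy construction needs only polynomially many queries for a worker's favorite remaining allocation, and no access to the common ranking (Proposition~\ref{prop:queries}).
\end{itemize}
The proof of the main theorem is complete in Section~\ref{sec:model} and uses nothing from Section~\ref{sec:algorithm}.

\section{Model}
\label{sec:model}

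The model and both conditions are those of \citet{iwase2026}. We write a matching as a set of allocations, which is equivalent to their description by a mapping.

\subsection{Agents, Coalitions, and Utilities}

There is a set $\mc{F}$ of $N$ firms and a set $\mc{W}$ of workers. Firm $f$ can hire any one member of a finite family $\mc{C}_f\subseteq 2^{\mc{W}}$ of \emph{feasible coalitions}. An \emph{allocation} is a pair $x=(f,C)$ with $C\in\mc{C}_f$, and $\mc{A}$ is the finite set of all allocations. We write $w\in x$ for $w\in C$. Two allocations \emph{meet} if they have a worker in common.

The allocation $x=(f,C)$ is worth $U_f(C)>0$ to $f$ and $V_w(x)>0$ to each $w\in C$. Being unmatched is worth $0$. No relation between $U$ and $V$ is assumed.

\subsection{Matching}

\begin{definition}[Matching]
A \emph{matching} is a set $\mu\subseteq\mc{A}$ of allocations with distinct firms and pairwise disjoint coalitions.
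\end{definition}

The payoff $\pi_i(\mu)$ of an agent $i$ is the worth to $i$ of its allocation in $\mu$, or $0$ if it has none.

\subsection{Stability and Blocking Pairs}

\begin{definition}[Stability]
An allocation $x=(f,C)$ \emph{blocks} a matching $\mu$ if
\[
U_f(C)>\pi_f(\mu)
\qquad\text{and}\qquad
V_w(x)>\pi_w(\mu)\quad\text{for all }w\in C.
\]
A matching is \emph{stable} if no allocation blocks it.
\end{definition}

\subsection{Anchor Assumption}

\begin{assumption}[Anchor condition]
\label{asmp:anchor}
Every firm $f$ has a worker $a_f$, its \emph{anchor}, who lies in all coalitions of $\mc{C}_f$. Different firms may have the same anchor.
\end{assumption}

In particular, any two allocations of the same firm meet.

\subsection{Transitive Alignment and Stability Conditions}

\begin{definition}[Transitive Alignment (TA)]
\label{def:ta}
TA holds if $\mc{A}$ carries a complete and transitive relation $\succeq$, the \emph{metaranking}, such that
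\[
x\succeq y\iff V_w(x)\ge V_w(y)
\qquad\text{whenever }w\in x\text{ and }w\in y.
\]
We write $\succ$ for the strict part of $\succeq$.
\end{definition}

\begin{theorem}[Existence; Theorem~1 of \citealp{iwase2026}]
\label{thm:existence}
Every market that satisfies the anchor condition and TA has a stable matching.
\end{theorem}

\begin{proof}
List the allocations from best to worst under $\succeq$, breaking ties arbitrarily. Scan the list, and keep each allocation that meets none of those already kept. The kept allocations have disjoint coalitions, hence distinct firms by the anchor condition, so they form a matching $\mu$. Every allocation $x$ shares a worker $w$ with some kept $y\succeq x$: if $x$ was kept, take $y=x$ and its anchor, and otherwise take an earlier allocation that caused $x$ to be skipped. By TA, $\pi_w(\mu)=V_w(y)\ge V_w(x)$, so $x$ does not block $\mu$.
\end{proof}

The next example shows what the anchors prevent.

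\begin{example}[The scan without anchors]
In Example~1 of \citet{iwase2026}, which has no stable matching, the list is
\[
(B,\{b,c\})\ \succ\ (A,\{a,c\})\ \succ\ (B,\{a\}).
\]
The scan keeps the first and third entries. Both belong to $B$, which has no anchor, so the result is not a matching.
\end{example}

\begin{remark}
The proof never mentions $U$, so the same $\mu$ is stable for every choice of firm utilities. It also uses only the implication $\Rightarrow$ in TA. In place of anchors, it is enough that the feasible coalitions of each firm are nonempty and intersect pairwise.
\end{remark}

\begin{remark}
Any proof of Theorem~\ref{thm:existence} also proves the one-sided result of \citet{farrell1988}. Let $\mc{W}$ be finite, and let each nonempty $C\subseteq\mc{W}$ be worth $g(C)>0$ to all of its members. Give each $C$ a firm of its own, which can hire only $C$. Both conditions then hold. A stable matching employs every worker, since otherwise a singleton would block, and so it partitions $\mc{W}$. A coalition that all of its members strictly preferred to their parts would block together with its idle firm. Hence the partition is in the core.
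\end{remark}

\section{Algorithm}
\label{sec:algorithm}

\citet{iwase2026} obtain existence from two further theorems, which say that CDAR terminates and that its output is stable. CDAR consults the firms' preferences, so its output can differ from that of the scan. To cover these two theorems as well, we prove them directly.

\subsection{Algorithm}

Algorithm~\ref{alg:cdar} is their Combinatorial Deferred Acceptance with Reproposals in our notation. Firms take turns along a sequence $\Phi$ that contains each firm infinitely often. Firm $f$ stores a set $R_f$ of coalitions that it may not currently propose, and a set $S_f^C$ of rejecting workers for each $C\in R_f$. Call an allocation $(f,C)$ \emph{available} if $C\notin R_f$ and $U_f(C)>\pi_f(\mu)$. A \emph{round} is a pass through the while loop in which a proposal is made. The other passes only advance $\Phi$.

\begin{algorithm}[ht]
\caption{CDAR \citep{iwase2026}}
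\label{alg:cdar}
\begin{algorithmic}[1]
\State $\mu\gets\emptyset$, and $R_f\gets\emptyset$ for all $f\in\mc{F}$
\While{some allocation is available}
  \State $f\gets$ the next firm in $\Phi$
  \If{$f$ has an available allocation}
    \State $f$ proposes an available $x=(f,C)$ with the largest $U_f(C)$
    \State $S_f^C\gets\{w\in C\mid V_w(x)\le\pi_w(\mu)\}$, and add $C$ to $R_f$
    \If{$S_f^C=\emptyset$} \Comment{$x$ is accepted}
      \State delete from $\mu$ any allocation of $f$ and all allocations that meet $x$
      \label{line:delete}
      \State add $x$ to $\mu$
    \EndIf
    \For{$f'\in\mc{F}$ and $C'\in R_{f'}$}
      \State delete all unemployed workers from $S_{f'}^{C'}$
      \label{line:free}
      \State \textbf{if} $S_{f'}^{C'}=\emptyset$ \textbf{then} delete $C'$ from $R_{f'}$
      \label{line:reopen}
    \EndFor
  \EndIf
\EndWhile
\State \textbf{return} $\mu$
\end{algorithmic}
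\end{algorithm}

By line~\ref{line:delete}, $\mu$ is a matching throughout the run.

\subsection{Convergence and Stability}

\begin{theorem}[Convergence; Theorem~2 of \citealp{iwase2026}]
\label{thm:converge}
Under the anchor condition and TA, every run of CDAR terminates.
\end{theorem}

The proof rests on the fact that only a higher-ranked allocation can displace another, which is familiar from one-sided dynamics \citep{hoefer2014}. We use it in the manner of a finite-injury priority argument \citep{friedberg1957}. The following lemma treats accepted and rejected proposals together, whereas a potential defined on matchings counts only the accepted ones.

\begin{lemma}
\label{lem:between}
Under the anchor condition and TA, between any two proposals of an allocation $x$ there is a proposal of some $z\succ x$.
\end{lemma}

\begin{proof}
Consider the end of the round in which the earlier proposal of $x=(f,C)$ is made. If $x$ was accepted, put $y=x$. Otherwise some $w\in S_f^C$ has $\pi_w(\mu)\ge V_w(x)>0$, and we let $y$ be her allocation. In both cases $y\in\mu$, and $y\succeq x$ by TA.

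While $y$ stays in $\mu$, the allocation $x$ is unavailable. In the first case, $\pi_f(\mu)=U_f(C)$. In the second, $w$ stays in $S_f^C$, so $C$ stays in $R_f$. Hence, before $x$ is proposed again, some accepted proposal $z$ deletes $y$ in line~\ref{line:delete}. Then $z$ meets $y$ (by the anchor condition, if they have the same firm). A shared worker did not reject $z$, so she strictly prefers it to $y$. By TA, $z\succ y\succeq x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Every firm recurs in $\Phi$, so an infinite run would contain infinitely many proposals. Since $\mc{A}$ is finite, we could choose a highest-ranked allocation $x$ among those proposed infinitely often. There would be only finitely many proposals of allocations $z\succ x$, contradicting Lemma~\ref{lem:between}.
\end{proof}

\begin{theorem}[Stability; Theorem~3 of \citealp{iwase2026}]
\label{thm:stable}
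Under the anchor condition and TA, the output of CDAR is stable.
\end{theorem}

This step is already short in the original paper, and we include its argument for completeness.

\begin{proof}
Let $\mu$ be the output, and let $x=(f,C)$ satisfy $U_f(C)>\pi_f(\mu)$. As $x$ is unavailable, $C\in R_f$, so by line~\ref{line:reopen} some worker $w$ remains in $S_f^C$. Her payoff was at least $V_w(x)$ when $x$ was last proposed. By line~\ref{line:free}, she has been employed at the end of every round since. In each of these rounds she therefore either kept her allocation or accepted a strictly better one. Thus $\pi_w(\mu)\ge V_w(x)$, and $x$ does not block $\mu$.
\end{proof}

\subsection{Computational Complexity}

The scan in Theorem~\ref{thm:existence} reads a sorted list of all allocations. The top-coalition procedure of \citet{banerjee2001}, again run on the workers alone, needs neither the list nor the metaranking. A \emph{favorite query} gives a worker $w$ a set $B\subseteq\mc{W}$. She returns an allocation $(f,C)$ that maximizes $V_w$ subject to $w\in C\subseteq B$, or reports that there is none.

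\begin{proposition}
\label{prop:queries}
Let $\mc{W}$ be finite. Under the anchor condition and TA, a stable matching can be found with at most $(N+1)|\mc{W}|$ favorite queries and $N|\mc{W}|^2$ comparisons of two allocations by a worker.
\end{proposition}

\begin{proof}
Start with $\mu=\emptyset$, and call an allocation \emph{open} if it meets no member of $\mu$. In each stage, one query per worker obtains a favorite open allocation $x_w$ from every worker $w$ who lies in an open allocation. If none is named, then none is open, and we stop. Otherwise add to $\mu$ a named allocation $y$ such that $V_w(y)\ge V_w(x_w)$ for all $w\in y$. By TA, a highest-ranked named allocation passes this test, so a suitable $y$ is found within $|\mc{W}|^2$ comparisons.

The members of $\mu$ have disjoint coalitions and hence distinct firms. So $\mu$ is a matching, there are at most $N$ additions, and the bounds follow. Every allocation $x$ ceases to be open at some stage, when it shares a worker $w$ with the added $y$. Then $V_w(y)\ge V_w(x_w)\ge V_w(x)$, so $x$ does not block the final matching.
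\end{proof}

This bound counts queries. The cost of answering one depends on how the feasible coalitions and utilities are represented, as does the cost of choosing a proposal in CDAR.

\section*{Conclusion}

Under the anchor condition, disjoint coalitions automatically have distinct firms. Under TA, a greedy choice of disjoint coalitions leaves every allocation with a worker who would not gain from it. These two facts are the whole proof of the existence theorem. Under the same conditions, CDAR terminates because a proposal can be repeated only after a higher-ranked one.

The matching built by the scan takes no account of the firms' interests. A natural next question is how efficiently one can select, among the stable matchings, one that also serves the firms well.

\end{document}
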